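# The $K$-MST with Many Trees: Load Balancing and the Limit of Graph-based Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $K$-MST, the union of $K$ successive minimum spanning trees, is a standard similarity graph for graph-based statistics. It is used with $K$ as large as a third of the sample size $n$, whereas the known limits of its edge counts assume that $K$ is bounded. We determine the graph to first order for large $K$. For every data set and dissimilarity, it agrees up to $O(n\sqrt{K\log K})$ edges with the output of a greedy load-balancing rule that never examines connectivity. This bound is sharp up to the logarithm. For independent observations we construct a population $K$-MST and show that it approximates the sample graph with relative error $O(K^{-1/4})$, uniformly in the distribution, the dimension and $n$. As applications, we extend the Henze–Penrose limit to all $K=o(n)$, and we find the different limit of the Bai–Chu statistic for the number of clusters when $K$ is proportional to $n$.

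## 1. Introduction

Graph-based statistics summarize a labeled sample by counting the edges of a similarity graph that join observations with the same label. They originate with Friedman and Rafsky [6], who used the minimum spanning tree (MST) and also proposed the $K$-MST. This graph is built by computing the MST, deleting its edges, computing the MST of what remains, and so on, $K$ times. Additional trees often increase the power of two-sample tests [4, 15]. Bai and Chu [2] use the same graph to estimate the number of clusters, by maximizing a standardized within-cluster edge count.

The theory of these statistics has two parts. The first concerns the limit of the edge counts when the groups differ. It was found for the MST by Henze and Penrose [11], and is given for $K=O(1)$ in [2]. The second concerns the permutation null distribution. Zhu and Chen [15] establish it for dense graphs under conditions on the graph, and name the degree distribution of the $K$-MST as an unresolved ingredient.

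Successive trees have also been studied for independent edge weights. Janson and Sorkin [12] show that, for uniform weights and fixed $K$, the cost of the $K$th tree converges to a constant $2K+O(\sqrt K)$. Their cost bound compares the sizes of the forests with a balls-in-bins process. Optimal, rather than successive, tree packings in random graphs are treated in [7, 8], and [8] relates them to optimal load balancing. These results concern costs and numbers of trees. They do not identify the selected edges, and they do not apply to distances between observations.

### 1.1. The $K$-MST for large $K$

The applications in [2] use an 80-MST on 500 images and a 50-MST on 801 patients. In the experiment of [2, Section 6.2], with three clusters of 100 observations, the estimator is correct for $K$ from 5 to 55 but selects two clusters by $K=100$. Asymptotics with bounded $K$ cannot describe this change.

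We therefore ask: *which pairs of observations does the $K$-MST join when $K$ is large?* For a nearest neighbor graph the analogous question is easy, since each neighborhood radius is an empirical quantile. Membership in the $K$-MST depends on connectivity in $K$ interacting forests, and it is not evident that a population version exists.

### 1.2. Our Contribution

We show that the forests can be replaced by one counter per observation. Scan the pairs from nearest to farthest, charge each pair to the endpoint that has been charged less often, and keep the first $K$ pairs charged to each observation. The result differs from the $K$-MST in $O(n\sqrt{K\log K})$ edges, out of order $Kn$, with no assumption on the data (Theorem 3.3).

The charging rule has a population version, which assigns a deterministic radius to every point of the sample space. Up to $O(nK^{3/4})$ expected exceptions, the $K$-MST joins two observations exactly when one lies within the radius of the other (Theorem 3.4). The constant is absolute, so the result includes $d\gg n$ and non-Euclidean data. It also gives the degree sequence to first order.

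The charging rule is the two-choice rule of Azar, Broder, Karlin and Upfal [1], run on the edges of a graph; see [3] for recent work. Our population version is a time-dependent analogue of Hajek's balanced loads [9]. The stability argument in Lemma 3.2 is in the spirit of Kuznetsov's smoothed $L^1$ estimates [13]. To our knowledge, the edge-by-edge comparison with successive spanning trees and the resulting limit theorems are new.

Section 2 defines the graphs, and Section 3 establishes the approximations. Section 4 applies them to the statistic of [2]. Section 5 discusses sharpness and the choice of $K$, and Section 6 concludes. The remaining proofs are in the Supplement.

## 2. Load-based description of the $K$-MST

### 2.1. Problem setup

List the edges of the complete graph on $n\ge2$ observations in increasing order of dissimilarity, breaking ties in any fixed way. Kruskal's algorithm scans a list and keeps each edge that does not close a cycle. Let $F_i$ be its output after the edges of $F_1,\dots,F_{i-1}$ have been removed, and put
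$$G_K=F_1\cup\dots\cup F_K,\qquad G_0=\emptyset .$$
This is the $K$-MST whenever the $K$ trees exist, and it remains defined when they do not. We identify a graph with its edge set and write $\triangle$ for symmetric difference. We set $H_s=\sum_{r=1}^s1/r$, and $C_0$ denotes an absolute constant that may change between statements.

### 2.2. Two-choice graph

**Definition 2.1.** Give each vertex $u$ a *load* $\ell_u$, initially zero, and scan the list. Charge each edge $e$ to an endpoint $c(e)$ of least current load, breaking ties arbitrarily, and increase that load by one. The new load is the *height* $\operatorname{ht}(e)$. The *two-choice graph* is
$$B_K=\{e:\operatorname{ht}(e)\le K\}.$$

An edge belongs to $B_K$ exactly when some endpoint has load below $K$ as the edge is scanned. A vertex receives at most one edge of each height, so
$$|B_{K+a}\setminus B_K|\le an\qquad(K,a\ge0).\tag{1}$$

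### 2.3. Population graph

Let $X_1,\dots,X_n$ be independent with law $\mu$ on a measurable space, and let the dissimilarity $w$ be a symmetric measurable real function.

**Assumption 1.** For $\mu$-almost every $x$, the variable $w(x,X_1)$ has a continuous distribution.

This holds for Euclidean distance and any density, in any dimension.

**Definition 2.2.** An *allocation* is a measurable function $\theta(x,y)\in[0,1]$ with $\theta(x,y)+\theta(y,x)=1$. Its *load function* is
$$L_\theta(x,t)=\int\theta(x,y)\,\mathbf 1\{w(x,y)<t\}\,\mu(dy).$$
The allocation is *greedy* if, for almost every pair $(x,y)$,
$$\theta(x,y)>0\ \Longrightarrow\ L_\theta\big(x,w(x,y)\big)\le L_\theta\big(y,w(x,y)\big).$$

**Proposition 1.** *Under Assumption 1 a greedy allocation exists. All greedy allocations have the same load function $L(x,\cdot)$ for almost every $x$.*

The proof is in Supplement Section S1. For $\kappa>0$, define the radius, kernel and degree function
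$$\tau_\kappa(x)=\inf\{t:L(x,t)\ge\kappa\},$$
$$W_\kappa(x,y)=\mathbf 1\big\{w(x,y)<\max(\tau_\kappa(x),\tau_\kappa(y))\big\},\qquad \rho_\kappa(x)=\int W_\kappa(x,y)\,\mu(dy),$$
where $\inf\emptyset=\infty$. The *population $K$-MST*, denoted $\Gamma_K$, joins $u$ and $v$ when $W_\kappa(X_u,X_v)=1$, with $\kappa=K/(n-1)$.

Since $L(x,\cdot)$ is continuous, $t<\tau_\kappa(x)$ is equivalent to $L(x,t)<\kappa$. For a greedy $\theta$ we therefore have, almost everywhere,
$$\theta(x,y)W_\kappa(x,y)=\theta(x,y)\,\mathbf 1\{w(x,y)<\tau_\kappa(x)\}.\tag{2}$$
Integration gives the edge density
$$\gamma:=\iint W_\kappa\,d\mu\,d\mu=2\int\min\{L(x,\infty),\kappa\}\,\mu(dx)\le2\kappa.\tag{3}$$

## 3. Approximation of the $K$-MST

### 3.1. Properties of the two-choice graph

Both lemmas below are deterministic. The first bounds the disagreement created by one more tree, after summing over a window of heights.

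**Lemma 3.1.** *Fix an integer $s\ge1$, and let $\Delta_i=\sum_{a=0}^{s-1}|G_i\triangle B_{i+a}|$. For every $i\ge1$,*
$$\Delta_i-\Delta_{i-1}\le8n(1+H_s).$$

The immediate bound is of order $ns$, and the gain from $s$ to $\log s$ is the main step of the paper. The proof is in Supplement Section S2.

The second lemma says that a graph with a nearly greedy fractional charging is close to $B_K$. Let $\Gamma$ be any graph on the same vertices. Split each edge $uv\in\Gamma$ into nonnegative weights $\theta_{uv}+\theta_{vu}=1$, received by $u$ and $v$ respectively. During the scan, let $z_u$ be the total weight received by $u$ so far. With $z$ evaluated just before $e=uv$, define the *defect*
$$\varepsilon(e)=\begin{cases}\theta_{uv}z_u+\theta_{vu}z_v-\min(z_u,z_v,K),&e\in\Gamma,\\ (K-z_{c(e)})_+,&e\in B_K\setminus\Gamma.\end{cases}$$

**Lemma 3.2.** *For every real $s\ge1$,*
$$|B_K\triangle\Gamma|\le7ns+\frac{2(Kn+|\Gamma|)}s+2\sum_{e\in B_K\cup\Gamma}\min\Big\{1,\frac{\varepsilon(e)}s\Big\}.$$

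The proof is in Supplement Section S3.

### 3.2. Main results

**Theorem 3.3.** *For all $n$ and $K\ge1$, every ordering of the edges, and every way of breaking ties between loads,*
$$|G_K\triangle B_K|\le C_0\,n\sqrt{K\log(2K)}.$$

*Proof.* By (1), $\Delta_0\le ns(s-1)/2$ and $s|G_K\triangle B_K|\le\Delta_K+ns(s-1)/2$. Summing Lemma 3.1 over $i\le K$ gives
$$|G_K\triangle B_K|\le n\Big(s-1+\frac{8K(1+H_s)}s\Big).$$
Take $s=\lceil\sqrt{K\log(2K)}\,\rceil$. ∎

**Theorem 3.4.** *Under Assumption 1, for all $n$ and $K\ge1$, with $\kappa=K/(n-1)$,*
$$\mathbb E\,|G_K\triangle\Gamma_K|\le C_0\,nK^{3/4},\qquad \mathbb E\sum_{u=1}^n\big|\deg_{G_K}(u)-(n-1)\rho_\kappa(X_u)\big|\le C_0\,nK^{3/4}.$$

*Proof.* Break load ties by vertex number. We apply Lemma 3.2 to $\Gamma=\Gamma_K$ with $\theta_{uv}=\theta(X_u,X_v)$, where $\theta$ is greedy. Almost surely the edges at each vertex have distinct lengths. By (2), the weight received by $u$ before length $t$ is
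$$z_u(t)=\sum_{v\ne u}\theta(X_u,X_v)\,\mathbf 1\big\{w(X_u,X_v)<\min(t,\tau_\kappa(X_u))\big\}.$$
Given $X_u$, the summands are independent and lie in $[0,1]$. Their sum has mean
$$m_u(t)=\min\{(n-1)L(X_u,t),K\}.$$

Put $\xi_u=\sup_t|z_u(t)-m_u(t)|$. Symmetrize with independent signs and order the summands by length. Given the data, the signed partial sums form a martingale. Symmetrization and Doob's $L^2$ inequality each cost a factor 4, so
$$\mathbb E(\xi_u^2\mid X_u)\le16\,\mathbb E(z_u(\infty)\mid X_u)\le16K.$$

For $e=uv\in\Gamma$, the defect would vanish if $z$ were replaced by $m$, because $\theta$ is greedy. Hence $\varepsilon(e)\le2(\xi_u+\xi_v)$. For $e=uv\in B_K\setminus\Gamma$, both means equal $K$ at the length of $e$, so $\varepsilon(e)\le\xi_{c(e)}$. Therefore
$$\sum_e\varepsilon(e)\le\sum_u\big(2\deg_\Gamma(u)+K\big)\xi_u .$$

Given $X_u$, the degree $\deg_\Gamma(u)$ is binomial with mean $D_u=(n-1)\rho_\kappa(X_u)$ and second moment at most $(D_u+1)^2$. By (3), $\mathbb ED_u\le2K$, and so $\mathbb E|\Gamma|\le Kn$. The conditional Cauchy–Schwarz inequality gives
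$$\mathbb E\sum_e\varepsilon(e)\le n(5K+2)\cdot4\sqrt K\le28\,nK^{3/2}.$$
Lemma 3.2 with $s=K^{3/4}$ now yields $\mathbb E|B_K\triangle\Gamma|\le67\,nK^{3/4}$, and Theorem 3.3 completes the first bound. The second follows from the first and $\mathbb E|\deg_\Gamma(u)-D_u|\le\sqrt{2K}$. ∎

**Remark 1.** Both theorems compare edge sets. They therefore control within-cluster edge counts simultaneously over all labelings, including labelings fitted to the data.

## 4. Application to the graph-based statistic

Given a labeling with $k\ge2$ groups of sizes $n_1,\dots,n_k$, let $R_j$ count the edges of $G_K$ inside group $j$. The statistic of [2] is
$$Q=\frac{(S-E_{\rm perm}S)^2}{\operatorname{Var}_{\rm perm}S},\qquad S=\sum_{j=1}^k\frac{R_j}{n_j},$$
where the moments refer to a random permutation of the labels. The number of clusters is estimated by maximizing $Q$ over candidate labelings.

In this section $k$ is fixed, and the labeled observations $(X_u,Y_u)$ are i.i.d. with $P(Y_u=j)=p_j>0$. This covers true labels, mergers of true labels, and any fixed partition of the sample space. Let $N_{2K}$ be the graph joining two observations when either is among the $2K$ nearest neighbors of the other.

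**Theorem 4.1.** *Fix $d$ and the $p_j$, let group $j$ have a fixed density $f_j$ on $\mathbb R^d$, and put $f=\sum_jp_jf_j$. Use Euclidean distance, and suppose that $K\to\infty$ and $K/n\to0$. Then $\mathbb E|G_K\triangle N_{2K}|=o(Kn)$ and, in probability,*
$$\frac{R_j}{Kn}\to\int\frac{p_j^2f_j^2}f,\qquad\frac Q{Kn}\to\frac1{k-1}\Big(\sum_{j=1}^k\int\frac{p_jf_j^2}f-1\Big)^2 .$$

The proof is in Supplement Section S5. No regularity of the densities is needed.

The condition $K=o(n)$ cannot be dropped. Suppose that $K/n\to\kappa>0$, and take a group with $p_j<2\kappa$ whose support is disjoint from the others. The first integral equals $p_j$, whereas $R_j/(Kn)\le p_j^2/(2\kappa)+o_P(1)$.

The next theorem gives the limit in that regime. Define
$$\gamma_j=\mathbb E\big[W_\kappa(X_1,X_2)\mathbf 1\{Y_1=Y_2=j\}\big],\qquad\sigma^2=\gamma+\gamma^2-2\int\rho_\kappa^2\,d\mu .$$

**Theorem 4.2.** *Fix $\alpha>0$. Suppose that Assumption 1 holds, that $p_j\ge\alpha$ for all $j$, and that $\kappa=K/(n-1)\in[\alpha,\frac12-\alpha]$. The sample space, distribution and dissimilarity may change with $n$. Then $\sigma^2$ is bounded away from zero, and*
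$$\frac Q{n^2}-\frac{\big(\sum_j\gamma_j/p_j-\gamma\big)^2}{2(k-1)\sigma^2}\to0\quad\text{in probability.}$$

The proof is in Supplement Section S6. Since $\sigma^2$ does not depend on the labels, candidates are ranked in the limit by
$$\mathcal J_\kappa=\frac1{k-1}\Big(\sum_j\frac{\gamma_j}{p_j}-\gamma\Big)^2 .$$

## 5. Discussion

### 5.1. Sharpness of the approximation

The power of $K$ in Theorem 3.3 cannot be lowered.

**Proposition 2.** *For every $K\ge9$ there are a Euclidean data set and a way of breaking load ties for which $|G_K\triangle B_K|\ge n\lfloor\sqrt K\rfloor/4$.*

The proof is in Supplement Section S7. It uses ties to build a staircase of loads. A similar device appears in [5] for a different greedy tree packing.

### 5.2. Choice of $K$

In the following example the population graph is explicit, and so is the value of $K$ at which the estimator starts to merge clusters.

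**Example.** Let $Y$ be uniform on $\{1,2,3\}$, and let $X=(a_Y,\zeta)$. Here $(a_1,a_2,a_3)=(0,3,7)$, and $\zeta$ is independent of $Y$ and uniform on the unit sphere of $\mathbb R^{d-1}$, for any $d\ge3$. Squared distances lie in $[0,4]$ within clusters. They lie in $[9,13]$, $[16,20]$ and $[49,53]$ for the cluster pairs 12, 23 and 13. The scan thus has four stages.

Split within-cluster pairs evenly. In each later stage, give pairs wholly to the less loaded cluster until the two loads agree, and then split evenly. By rotational symmetry the loads are constant on each cluster, so this allocation is greedy. After the four stages the loads are
$$\big(\tfrac16,\tfrac16,\tfrac16\big),\quad\big(\tfrac13,\tfrac13,\tfrac16\big),\quad\big(\tfrac13,\tfrac5{12},\tfrac5{12}\big),\quad\big(\tfrac{13}{24},\tfrac5{12},\tfrac{13}{24}\big).$$

For $1/6<\kappa<1/3$, the population graph contains all within-cluster pairs. It also contains a fraction $6\kappa-1$ of the pairs of type 12, and half that fraction of the pairs of type 23. A nearest neighbor graph with the first fraction would have equal fractions of the two types. A fixed-radius graph would exhaust type 12 before using type 23. The dense $K$-MST therefore differs to first order from both.

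For $\kappa\le1/3$ we have $\gamma=2\kappa$, and $\mathcal J_\kappa$ takes the following values.

| Labeling | $0<\kappa\le1/6$ | $1/6\le\kappa\le1/3$ |
|---|---|---|
| three true clusters | $8\kappa^2$ | $(1-2\kappa)^2/2$ |
| clusters 1 and 2 merged | $4\kappa^2$ | $1/9$ |

The rows cross at
$$\kappa^\star=\frac{3-\sqrt2}6\approx0.264 .$$
Let $K/n\to\kappa$. By Theorem 4.2, with probability tending to one, $Q$ prefers the true labeling if $0<\kappa<\kappa^\star$ and the merged labeling if $\kappa^\star<\kappa<1/3$. This happens although the clusters are perfectly separated.

At $n=300$ the threshold corresponds to $K\approx79$. The Gaussian experiment of [2] is a different model, but its reported change between $K=55$ and $K=100$ is of the same kind. For $\kappa>5/12$, equation (3) and Theorem 3.4 also show that, with probability tending to one, the construction runs out of spanning trees before step $K$.

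## 6. Conclusion

For large $K$, the $K$-MST is determined to first order by load balancing. It has a population version in every dimension, obtained from a greedy allocation. In fixed dimension it is asymptotically the $2K$-nearest neighbor graph for $1\ll K\ll n$. When $K$ is proportional to $n$ it is in general a different graph, and the clustering criterion depends on $K/n$.

Two quantitative questions remain. The bounds in Theorem 3.3 and Proposition 2 differ by a factor $\sqrt{\log K}$, and we do not know whether the exponent $3/4$ in Theorem 3.4 is optimal. Our constants are also too large to give numerical guarantees at the values of $K$ used in [2].

## Supplement

### S1. Proof of Proposition 1

For $\phi\in L^2(\mu\otimes\mu)$, define $L_\phi$ by the formula in Definition 2.2, and put $(A\phi)(x,y)=L_\phi(x,w(x,y))$. The linear operator $A$ is bounded, since $|A\phi(x,y)|\le\|\phi(x,\cdot)\|_2$. By Assumption 1 and symmetry in $y,y'$, for every $t\le\infty$,
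$$\begin{aligned}\langle A\phi,\phi\mathbf 1\{w<t\}\rangle&=\iiint\phi(x,y)\phi(x,y')\mathbf 1\{w(x,y')<w(x,y)<t\}\,d\mu^{\otimes3}\\&=\frac12\int L_\phi(x,t)^2\,\mu(dx).\end{aligned}\tag{4}$$
In particular $\langle A\phi,\phi\rangle\ge0$, so $A$ is monotone.

We use the Hartman–Stampacchia theorem [10]. If $\Theta$ is a nonempty bounded closed convex subset of a Hilbert space and $A$ is continuous and monotone, then some $\theta\in\Theta$ satisfies $\langle A\theta,\theta'-\theta\rangle\ge0$ for all $\theta'\in\Theta$.

Take $\Theta$ to be the set of allocations. The resulting $\theta$ minimizes
$$\theta'\longmapsto\iint\big[\theta'(x,y)L_\theta(x,w(x,y))+\theta'(y,x)L_\theta(y,w(x,y))\big]\,d\mu\,d\mu .$$
This minimization is pointwise in the pair $\{x,y\}$. Hence $\theta$ puts weight only on an endpoint of least load, that is, $\theta$ is greedy.

If $\theta$ and $\theta'$ are both greedy and $\phi=\theta-\theta'$, pointwise minimality gives
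$$\langle A\theta,\phi\mathbf 1\{w<t\}\rangle\le0\le\langle A\theta',\phi\mathbf 1\{w<t\}\rangle .$$
By (4), $L_\phi(\cdot,t)=0$ almost everywhere. Apply this for rational $t$ and use continuity in $t$. ∎

### S2. Proof of Lemma 3.1

For integers $b_u$ indexed by a finite nonempty set $C$, define
$$M(C)=\max_{\emptyset\ne U\subseteq C}\Big(\min_{u\in U}b_u+4|U|\Big).$$

**Lemma S.1.** *Suppose that integers $(y_u)_{u\in C}$ satisfy*
$$\#\{v\in C:y_v\ge t\}\ge y_u-t$$
*for every $u\in C$ and every integer $t\in[b_u,y_u]$. Then $\max_uy_u\le M(C)$.*

*Proof.* Suppose that $y^*=\max_uy_u>M(C)$, and let $N(a)=\#\{v:y_v\ge y^*-a\}$. Call an integer $a\ge0$ good if $N(a)\ge a/2$. Zero is good.

Given a good $a$, put $a'=4N(a)\ge\max(2a,4)$. By the definition of $M$, one of the $N(a)$ vertices counted, say $u$, has $b_u\le M(C)-a'<y^*-a'$. It also has $y_u\ge y^*-a$. The hypothesis at $t=y^*-a'$ gives $N(a')\ge a'-a\ge a'/2$. Thus $a'>a$ is good. Iterating makes $N$ unbounded, a contradiction. ∎

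**Lemma S.2.** *In any sequence of merges starting from $n$ singletons, let $a_e$ be the size of the smaller part in merge $e$. Then $\sum_e\min(a_e,s)\le nH_s$.*

*Proof.* Fix $r$, and call a part large if it has at least $r$ elements. The large parts that are present initially, or are formed from two parts that are not large, are pairwise disjoint. There are at most $n/r$ of them. Each merge with $a_e\ge r$ lowers the number of large parts by one, so there are at most $n/r$ such merges. Sum over $r\le s$. ∎

**Setup.** Fix $i$, and let $I=\{i,\dots,i+s-1\}$. Define the clipped loads
$$\lambda_u=\min\{(\ell_u-i+1)_+,s\}.$$
They change exactly when an edge with height in $I$ is charged. Call such an edge *external* if it belongs to $G_{i-1}$, and *internal* otherwise. Let $\nu$ be the number of external edges.

At each moment of the scan, a *component* means a component of the part of $F_i$ seen so far. When an edge of $F_i$ is scanned, we first merge its two components and then charge it. An edge outside $G_i$ has both endpoints in one component, by Kruskal's rule. Thus every internal edge lies within a component when it is charged.

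Give each vertex a *credit* $b_u$, initially zero. Whenever an external edge is charged to a vertex, add one to the credit of every vertex in its component. We compute $M(C)$ from the current credits.

**Step 1: at every time, each component $C$ satisfies $\max_{u\in C}\lambda_u\le M(C)$.**

Fix a time $T$ and a component $C$ at that time. For $u\in C$ put
$$y_u=b_u(T)+\max_{t\le T}\big(\lambda_u(t)-b_u(t)\big)\ \ge\ \lambda_u(T).$$
The difference $\lambda_u-b_u$ starts at zero. It increases only when an internal edge is charged to $u$, and then by one. For each $q=0,\dots,y_u-b_u(T)-1$, choose an internal edge $uv_q$ that raised it from $q$ to $q+1$ by time $T$. The vertices $v_q$ lie in $C$. They are distinct, because each pair is scanned only once.

Let $t$ be the moment just before $uv_q$ is charged. Then $\lambda_{v_q}(t)\ge\lambda_u(t)$, and from that moment $u$ and $v_q$ gain the same credits. Hence
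$$y_{v_q}\ge\lambda_{v_q}(t)+b_{v_q}(T)-b_{v_q}(t)\ge\lambda_u(t)+b_u(T)-b_u(t)=b_u(T)+q .$$
These vertices verify the hypothesis of Lemma S.1, which proves the claim.

**Step 2: a potential.**

Let $g(C)=\min\{M(C),s\}$, and let $\Psi=\sum_Cg(C)$, summed over components. By Step 1, $g(C)\ge\max_{u\in C}\lambda_u$. Initially $\Psi\le4n$. An external charge increases $\Psi$ by at most one, and other charges leave it unchanged.

Suppose that $e=uv\in F_i$ merges $C$ and $C'$, where $|C|\le|C'|$. A nonempty subset of $C\cup C'$ either lies in $C$, or consists of a nonempty subset of $C'$ and at most $|C|$ further vertices. Therefore
$$M(C\cup C')\le\max\{M(C),M(C')\}+4|C|,$$
and the merge changes $\Psi$ by at most
$$-\min\{g(C),g(C')\}+4\min(|C|,s).$$
Just before $e$, the smaller endpoint load is $\operatorname{ht}(e)-1$. It follows that
$$\min\{g(C),g(C')\}\ge\min(\lambda_u,\lambda_v)=\#\{h\in I:\operatorname{ht}(e)>h\}=:\omega(e).$$
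Summing over the scan and applying Lemma S.2, we obtain
$$\Psi_{\rm end}+\sum_{e\in F_i}\omega(e)-\nu\le4n(1+H_s).\tag{5}$$

**Step 3: counting edges.**

Let $V_h$ be the set of vertices with final load at least $h$, so that $|V_h|=|B_h|-|B_{h-1}|$. At least $|V_h|-|F_i|$ components of $F_i$ meet $V_h$. Consequently
$$\Psi_{\rm end}\ge\sum_C\max_{u\in C}\lambda_u=\sum_{h\in I}\#\{C:C\cap V_h\ne\emptyset\}\ge\sum_{h\in I}(|V_h|-|F_i|).\tag{6}$$
For each $h$,
$$|G_i\setminus B_h|-|G_{i-1}\setminus B_{h-1}|=\#\{e\in F_i:\operatorname{ht}(e)>h\}-\#\{e\in G_{i-1}:\operatorname{ht}(e)=h\}.$$
Also $|G_i\triangle B_h|=2|G_i\setminus B_h|+|B_h|-|G_i|$. Summing over $h\in I$ gives
$$\Delta_i-\Delta_{i-1}=2\Big(\sum_{e\in F_i}\omega(e)-\nu\Big)+\sum_{h\in I}(|V_h|-|F_i|).$$
By (5), (6) and $\Psi_{\rm end}\ge0$, this is at most $8n(1+H_s)$. ∎

### S3. Proof of Lemma 3.2

Write $B=B_K$ and $\bar\varepsilon(e)=\min\{1,\varepsilon(e)/s\}$. Define
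$$\delta_u=\min(\ell_u,K)-z_u,\qquad\eta(x)=\int_0^x\min\{1,y_+/s\}\,dy,\qquad\Phi=\sum_u\eta(\delta_u).$$
Initially $\Phi=0$, and only edges of $B\cup\Gamma$ change it. Each such edge changes at most two of the $\delta_u$, each by at most one. Since $\eta'$ is $1/s$-Lipschitz, the change in $\Phi$ is at most its first-order term plus $1/s$. We bound that term for $e=uv$ in three cases.

*Case 1: $e\in B\cap\Gamma$ and $c(e)=u$.* The term is $\theta_{vu}(\eta'(\delta_u)-\eta'(\delta_v))$. Since $\ell_u\le\ell_v$, we have $\delta_u-\delta_v\le z_v-z_u$. Also $\theta_{vu}(z_v-z_u)_+\le\varepsilon(e)$. The term is therefore at most $\bar\varepsilon(e)$.

*Case 2: $e\in B\setminus\Gamma$ and $c(e)=u$.* The term is $\eta'(\delta_u)\le\eta'(K-z_u)=\bar\varepsilon(e)$.

*Case 3: $e\in\Gamma\setminus B$.* Both loads are at least $K$, so the term is
$$-\theta_{uv}\eta'(K-z_u)-\theta_{vu}\eta'(K-z_v)\le-1+\theta_{uv}\mathbf 1\{z_u>K-s\}+\theta_{vu}\mathbf 1\{z_v>K-s\}.$$
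The weight that $e$ gives to endpoints with $z\ge K+s$ is at most $\bar\varepsilon(e)$. Over the whole scan, a vertex receives weight at most $2s+1\le3s$ while its value of $z$ lies in $(K-s,K+s)$.

Summing the three cases,
$$\Phi_{\rm end}+|\Gamma\setminus B|\le3ns+\frac{Kn+|\Gamma|}s+\sum_e\bar\varepsilon(e).$$
Since $\eta(x)\ge x-s/2$, at the end of the scan $|B|-|\Gamma|=\sum_u\delta_u\le\Phi_{\rm end}+ns/2$. The lemma follows from $\Phi_{\rm end}\ge0$ and the identity $|B\triangle\Gamma|=2|\Gamma\setminus B|+|B|-|\Gamma|$. ∎

### S4. Permutation moments

For a graph $G$, put
$$U=|G|-\frac{2|G|^2}{n(n-1)},\qquad V=\sum_u\deg(u)^2-\frac{4|G|^2}n,$$
and $(n)_4=n(n-1)(n-2)(n-3)$. By [2, Section 2.2], for $j\ne j'$,
$$E_{\rm perm}R_j=|G|\frac{n_j(n_j-1)}{n(n-1)},$$
$$\operatorname{Var}_{\rm perm}R_j=\frac{n_j(n_j-1)(n-n_j)}{(n)_4}\big[(n-n_j-1)U+(n_j-2)V\big],$$
$$\operatorname{Cov}_{\rm perm}(R_j,R_{j'})=\frac{n_jn_{j'}(n_j-1)(n_{j'}-1)}{(n)_4}(U-V).$$

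Suppose that every $n_j/n$ is bounded below. In $(n)_4\operatorname{Var}_{\rm perm}S$, the coefficient of $U$ is
$$\sum_j(n-n_j)^2+\sum_{j\ne j'}n_jn_{j'}+O(n)=(k-1)n^2+O(n).$$
The coefficient of $V$ is
$$\sum_j\frac{(n_j-1)(n_j-2)(n-n_j)}{n_j}-\sum_{j\ne j'}(n_j-1)(n_{j'}-1)=-(k-1)n+2\sum_j\frac n{n_j}-k(k+1).$$
Since $0\le U\le|G|$ and $0\le V\le2n|G|$, we obtain
$$\begin{aligned}E_{\rm perm}S&=\frac{|G|(n-k)}{n(n-1)},\\ n^2\operatorname{Var}_{\rm perm}S&=(k-1)\Big(|G|+\frac{2|G|^2}{n^2}-\frac1n\sum_u\deg(u)^2\Big)+O\Big(\frac{|G|}n\Big).\end{aligned}\tag{7}$$

### S5. Proof of Theorem 4.1

**Ranks are nearly symmetric.** Let $r_u(v)$ be the rank of $v$ by distance from $u$, the nearest neighbor having rank one. Fix $\beta\in(0,1)$. Call $(u,v)$ *bad* if $r_u(v)\le2K$ and $|r_u(v)-r_v(u)|>\beta^2K$. We claim that the expected number of bad pairs is $o(Kn)$.

Condition on $X_1=x$, a Lebesgue point of $f$ with $f(x)>0$. Let $a(y)$ and $b(y)$ be the $\mu$-masses of the balls of radius $|x-y|$ centered at $x$ and at $y$. If $a(y)\to0$, then $y\to x$. Both balls lie within distance $2|x-y|$ of $x$, so Lebesgue differentiation gives $b(y)/a(y)\to1$.

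Given also $X_v=y$, the variables $r_1(v)-1$ and $r_v(1)-1$ are binomial with $n-2$ trials and success probabilities $a(y)$ and $b(y)$. By Chebyshev's inequality, the probability that they differ by more than $\beta^2K$ tends to zero, uniformly over $y$ with $a(y)\le3K/n$.

The variables $a(X_v)$ are independent and uniform on $[0,1]$. The expected number of them below $3K/n$ is at most $3K$. With probability tending to one there are at least $2K$ of them, in which case they include all $v$ with $r_1(v)\le2K$. The conditional expected number of bad pairs $(1,v)$ is thus $o(K)$. It is always at most $2K$, so dominated convergence proves the claim.

**Comparison of the graphs.** Apply Lemma 3.2 with $\Gamma=N_{2K}$, $\theta\equiv1/2$ and $s=\beta K$. For $uv\notin\Gamma$ we have $z_u,z_v\ge K$, so there is no defect. For $uv\in\Gamma$ with $r_u(v)\le r_v(u)$,
$$z_u=\frac{r_u(v)-1}2<K,\qquad z_u\le z_v\le\frac{r_v(u)-1}2 .$$
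The defect $(z_v-z_u)/2$ is then at most $\beta^2K/4$, unless $(u,v)$ is bad. Since $|\Gamma|\le2Kn$, we get
$$\mathbb E|B_K\triangle N_{2K}|\le8\beta Kn+o(Kn).$$
As $\beta$ is arbitrary, Theorem 3.3 proves the first assertion.

**Edge counts.** The number of edges of $N_{2K}$ selected by only one endpoint is $2|N_{2K}|-2Kn$. It is $o_P(Kn)$, because $|G_K|\le Kn$. Hence $\sum_u|\deg_{G_K}(u)-2K|=o_P(Kn)$, and
$$R_j=\frac12\sum_u\mathbf 1\{Y_u=j\}\sum_{v:\,r_u(v)\le2K}\mathbf 1\{Y_v=j\}+o_P(Kn).$$

Stone's theorem [14] states that nearest neighbor regression of a bounded response on $\mathbb R^d$ is $L^1$-consistent when the number of neighbors tends to infinity and is $o(n)$. The inner sum is therefore $2Kp_jf_j(X_u)/f(X_u)+o(K)$ in $L^1$. The law of large numbers gives the limit of $R_j/(Kn)$.

Finally $|G_K|=Kn(1+o_P(1))$. Since all degrees are below $n$,
$$\frac1n\sum_u\deg(u)^2\le\frac{4K|G_K|}n+\sum_u|\deg(u)-2K|=o_P(Kn).$$
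By (7), $E_{\rm perm}S=K(1+o_P(1))$ and $\operatorname{Var}_{\rm perm}S=(k-1)(K/n)(1+o_P(1))$. The limit of $Q/(Kn)$ follows. ∎

### S6. Proof of Theorem 4.2

By Theorem 3.4, $|G_K\triangle\Gamma_K|=O_P(n^{7/4})$. In $\Gamma_K$, the numbers of edges, within-group edges and paths of length two are multiples of U-statistics with bounded kernels. Such U-statistics have variance $O(1/n)$, uniformly in the distribution. Thus, for $G_K$,
$$\frac{2|G_K|}{n^2}=\gamma+o_P(1),\qquad\frac{2R_j}{n^2}=\gamma_j+o_P(1),\qquad\frac1{n^3}\sum_u\deg(u)^2=\int\rho_\kappa^2\,d\mu+o_P(1).$$
By (7),
$$\frac{S-E_{\rm perm}S}n=\frac12\Big(\sum_j\frac{\gamma_j}{p_j}-\gamma\Big)+o_P(1),\qquad\operatorname{Var}_{\rm perm}S=\frac{(k-1)\sigma^2}2+o_P(1).$$

It remains to bound $\sigma^2$ below. We have $L(x,\infty)\le1$ and $\int L(x,\infty)\,d\mu=1/2$, so (3) gives $\kappa\le\gamma\le2\kappa$. Hence $\gamma(1-\gamma)$ is bounded away from zero.

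Write $W_{uv}=W_\kappa(X_u,X_v)$. The residuals $W_{uv}-\rho_\kappa(X_u)-\rho_\kappa(X_v)+\gamma$ of distinct pairs are centered and uncorrelated, with variance $\sigma^2$. The integer $W_{12}+W_{34}-W_{13}-W_{24}$ therefore has second moment $4\sigma^2$, and is nonzero with probability at most $4\sigma^2$.

Take eight observations. The event $W_{12}=W_{34}=1$, $W_{56}=W_{78}=0$ has probability $\gamma^2(1-\gamma)^2$. Suppose that it occurs and that the above difference vanishes for every ordered quadruple of distinct indices. Then $\{1,2,3,4\}$ is a clique and $\{5,6,7,8\}$ spans no edge. It follows that any two of $W_{15},W_{26},W_{37}$ sum to one, which is impossible. A union bound gives $\gamma^2(1-\gamma)^2\le4\cdot8^4\sigma^2$. ∎

### S7. Proof of Proposition 2

Let $m=\lfloor\sqrt K\rfloor\ge3$, $J=2m+1$ and $T=m(m+1)/2$, so that $T+m\le K$. Take disjoint sets $U_1,\dots,U_{J+1}$ of size $2K+1$, so that $n=(2m+2)(2K+1)$. We construct one edge order and two legal ways of charging it.

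**First phase.** Decompose the complete graph on $U_{J+1}$ into $K$ Hamilton cycles. List each cycle in cyclic order, and charge each edge to its first endpoint. This is legal, and gives every vertex of $U_{J+1}$ load $K$.

**Second phase.** Perform $T$ sweeps. For $i=1,\dots,J$ in turn, sweep $t$ lists the $t$th of a family of disjoint perfect matchings between $U_i$ and $U_{i+1}$. We charge each matching wholly to its left or to its right side, so the loads remain constant on each $U_i$.

The first rule always charges to the left. It is legal, and ends with load $T$ on $U_1,\dots,U_J$.

For the second rule, index the sweeps by $(r,p)$, where $r=m,m-1,\dots,1$ and, for each $r$, $p=1,\dots,r$. Put $q=J+1-p$. Charge matchings $p,\dots,q-1$ to the right and the others to the left. Then $U_p$ gains nothing, $U_q$ gains two, and every other $U_i$ with $i\le J$ gains one.

For $1\le i<J$, let $d_i$ be the load of $U_{i+1}$ minus that of $U_i$ at the start of the sweep. By induction, $d_i=1$ for $r<i<J-r$, and also for $i=p-1$ and $i=q$ when $p>1$. All other $d_i$ vanish.

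Legality of the charges for $i<J$ requires:

- $d_p\le0$;
- $d_i\le1$ for $p<i<q$;
- $d_q\ge1$ if $q<J$;
- $d_i\ge0$ for the remaining $i$.

All of these hold. The charge for $i=J$ is legal because the load of $U_J$ never exceeds $T+m\le K$. For $p\le m$, the second rule ends with load $T-(m+1-p)$ on $U_p$ and load $T+(m+1-p)$ on $U_{J+1-p}$.

**Third phase.** List all unused pairs between $U_1\cup\dots\cup U_J$ and $U_{J+1}$. Each vertex outside $U_{J+1}$ has at least $K$ such edges. If its load is $y$ when this phase begins, exactly the first $K-y$ of them have height at most $K$. List all remaining pairs afterwards, in any order.

The two resulting two-choice graphs differ in at least $(2K+1)m(m+1)=nm/2$ edges. One of them therefore differs from $G_K$ in at least $nm/4$ edges. Every edge order is realized in $\mathbb R^{n-1}$ by slightly perturbing the edge lengths of a regular simplex. ∎

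## References

[1] Y. Azar, A. Z. Broder, A. R. Karlin and E. Upfal. Balanced allocations. *SIAM J. Comput.* 29 (1999).

[2] Y. Bai and L. Chu. A graph-based approach to estimating the number of clusters in high-dimensional settings. arXiv:2402.15600.

[3] N. Bansal, M. Prabhu, S. Singla and S. M. Sundaram. Online graph balancing and the power of two choices. arXiv:2604.04159.

[4] H. Chen and J. H. Friedman. A new graph-based two-sample test for multivariate and object data. *J. Amer. Statist. Assoc.* 112 (2017).

[5] T. de Vos and A. B. G. Christiansen. Tree-packing revisited: faster fully dynamic min-cut and arboricity. arXiv:2405.09141.

[6] J. H. Friedman and L. C. Rafsky. Multivariate generalizations of the Wald–Wolfowitz and Smirnov two-sample tests. *Ann. Statist.* 7 (1979).

[7] A. Frieze and T. Johansson. On edge-disjoint spanning trees in a randomly weighted complete graph. *Combin. Probab. Comput.* 27 (2018).

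[8] P. Gao, X. Pérez-Giménez and C. M. Sato. Arboricity and spanning-tree packing in random graphs with an application to load balancing. *Proc. SODA* (2014).

[9] B. Hajek. Performance of global load balancing by local adjustment. *IEEE Trans. Inform. Theory* 36 (1990).

[10] P. Hartman and G. Stampacchia. On some non-linear elliptic differential-functional equations. *Acta Math.* 115 (1966).

[11] N. Henze and M. D. Penrose. On the multivariate runs test. *Ann. Statist.* 27 (1999).

[12] S. Janson and G. B. Sorkin. Successive minimum spanning trees. arXiv:1906.01533.

[13] N. N. Kuznetsov. Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation. *USSR Comput. Math. Math. Phys.* 16 (1976).

[14] C. J. Stone. Consistent nonparametric regression. *Ann. Statist.* 5 (1977).

[15] Y. Zhu and H. Chen. Limiting distributions of graph-based test statistics on sparse and dense graphs. arXiv:2108.07446.
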